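\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{The Worst $k$-opt Solution in Set Partition\\ Optimization with Uniformly Random Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how unbalanced a locally optimal solution of the set partition problem can be. Gokcesu and Gokcesu find, in quadratic time, a partition that cannot be improved by moving at most two elements. For $N$ independent inputs that are uniform on $[0,1]$ or on $[-1,1]$, we determine what this guarantee is worth and how much is gained by allowing $k$ elements to move. With high probability, the worst locally $2$-optimal partition has sum difference $(1+o(1))\ln N/N$. For every fixed $k\geq3$, the worst locally $k$-optimal partition has difference $\Theta(N^{1-k})$, although almost all of them have difference about $N^{-k}$. Over the whole range $3\leq k\leq N/2$, the worst difference is $1/\binom{N}{k-1}$ up to a factor that is subexponential in $k$ and independent of $N$.
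\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{Set Partition Problem}
In the optimization version of the set partition problem, we split $N$ numbers into two sets whose sums should be as close as possible. Since the problem is NP-hard \cite{gj}, one often settles for a \emph{locally $k$-optimal} partition, which cannot be improved by moving at most $k$ elements. Gokcesu and Gokcesu \cite{gg} reach a locally $2$-optimal partition from an arbitrary starting partition in $O(N^2)$ time. They do not bound the sum difference that remains.

We ask how small a difference local optimality guarantees, and how far the guarantee improves with $k$. We use the standard model of independent uniform inputs, where the optimal difference is of order $\sqrt N\,2^{-N}$ \cite{kklo}.

\subsection{Example Applications}
Exchanges of a few elements are used to balance the loads of machines \cite{sv,rsv} and the treatment groups of experiments \cite{kak}. For small $k$, anyone can check that a proposed partition is locally $k$-optimal. If we do not control the starting point or the order of the moves, the quality that this check certifies is that of the worst local optimum.

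\subsection{Existing Algorithms and Analyses}
The algorithm of \cite{gg} follows earlier methods for single transfers \cite{gg1} and for swaps \cite{gg2}. Rohwedder, Safari and Vredeveld \cite{rsv} show that improving sequences have length $O(N^4)$ for $k=2$ and can be exponentially long for $k\geq3$. For simple scheduling neighborhoods, the multiplicative approximation ratio of the worst local optimum has been studied on arbitrary inputs \cite{sv} and on randomly perturbed inputs \cite{brrv}.

On uniform inputs, the differencing method of Karmarkar and Karp attains $N^{-\Theta(\log N)}$ \cite{kk,yakir}. Johnson et al.\ \cite{jams} found experimentally that local search and simulated annealing fall far behind it. The usual explanation is that the smallest move of $k$ elements has size about $N^{-k}$. In line with this, greedy pair switching from a random start attains order $N^{-2}$ \cite{kak}.

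The closest work to ours concerns $k=1$. Ferreira and Fontanari \cite{ff} calculate the expected number of locally $1$-optimal partitions with a given difference. They estimate the typical difference to be about $2/N$, and find that the expected number is exponentially small above $0.851$. For Gaussian inputs, Gamarnik and K{\i}z{\i}lda\u{g} \cite{gk} estimate the expected number of such partitions with exponentially small difference. The fact that very good partitions are isolated is used in \cite{ms} to prove hardness for low degree algorithms. To our knowledge, the order of the worst difference was not known for any fixed $k\geq2$.

\subsection{Contributions}
Let $W_k$ be the largest sum difference of a locally $k$-optimal partition. For independent uniform inputs, we prove that each of the following holds with probability tending to one.

First, $W_2=(1+o(1))\ln N/N$. The algorithm of \cite{gg} leaves a locally $2$-optimal start unchanged. Hence, this is the best guarantee on its output that holds for all starting partitions.

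Our main result is that, for every $\xi>0$, there is a constant $K$ such that
\begin{align}\label{eq:main}
	K^{-1}e^{-\xi k}\leq\binom{N}{k-1}W_k\leq Ke^{\xi k}
\end{align}
whenever $3\leq k\leq N/2$. Thus, $W_k=\Theta(N^{1-k})$ for fixed $k\geq3$. Moves of $\Theta(\log N)$ elements are necessary and sufficient to guarantee the quality of differencing. Moves of $(1/2-o(1))N$ elements are needed to guarantee the optimal exponent.

Finally, for fixed $k\geq2$, almost all locally $k$-optimal partitions have difference about $N^{-k}$. So the usual estimate describes the typical local optimum, and misses the worst one by a factor of order $N$ (or $N\ln N$ when $k=2$).

The upper bound in \eqref{eq:main} must hold for all $2^N$ partitions at once. For this, we adapt the container method \cite{kw,bms,st} to subsets of the real line, and apply it in the way that Nenadov and Steger \cite{ns} do for random Ramsey properties. We prove the version that we need.

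\subsection{Organization}
The rest of the paper has the following parts.
\begin{itemize}
	\item Section \ref{sec:prob} defines the problem and collects basic facts.
	\item Section \ref{sec:lower} constructs poor local optima.
	\item Section \ref{sec:upper} develops the tools that exclude poorer ones.
	\item Section \ref{sec:analyses} proves the theorems.
	\item Section \ref{sec:disc} discusses what remains open.
\end{itemize}

\section{Worst Locally $k$-Optimal Set Partition Problem}\label{sec:prob}
Let $x_1,\ldots,x_N$ be independent and uniform on $[-1,1]$. Almost surely, their absolute values are distinct and nonzero. A partition is a vector $s\in\{-1,1\}^N$. For an index set $F$, we write
\begin{align*}
	y_i=s_ix_i,\qquad y_F=\sum_{i\in F}y_i,\qquad \Delta=\sum_{i=1}^Ny_i.
\end{align*}
The sum difference is $|\Delta|$. We call $i$ \emph{heavy} if $y_i>0$ and \emph{light} otherwise. As observed in \cite{gg}, negating an input and placing it in the other set changes nothing. Hence, all our results also hold for uniform inputs on $[0,1]$.

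\begin{definition}
A partition is locally $k$-optimal if $|\Delta-2y_F|\geq|\Delta|$ whenever $|F|\leq k$. We denote by $W_k$ the maximum of $|\Delta|$ over all such partitions.
\end{definition}

Replacing $s$ by $-s$, we may take $\Delta\geq0$. Then, moving $F$ is an improvement exactly when
\begin{align}\label{eq:imp}
	0<y_F<\Delta.
\end{align}
Every local optimum has $|\Delta|\leq1$, since otherwise we can move a heavy element. Moving $F$ and moving its complement give the same difference, so we only consider $k\leq N/2$.

We write w.h.p.\ for ``with probability $1-o(1)$ as $N\to\infty$'', and always assume that $N$ is large. Unless it is called fixed, $k$ may depend on $N$. The density $f_n$ of a sum of $n$ inputs is at most $1/2$. It satisfies the local limit theorem \cite[Sec.~XV.5]{feller}
\begin{align}\label{eq:llt}
	\sup_t\Big|\sqrt n f_n(t)-\sqrt{3/(2\pi)}\,e^{-3t^2/(2n)}\Big|\to0.
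\end{align}
We also use the following theorem of Lueker \cite{lueker} (see also \cite[Thm.~1]{dacunha}).

\begin{proposition}\label{pr:lueker}
There is a constant $\lambda>0$ with the following property. Call an index set $R$ \emph{fine} if every point of $[-1/2,1/2]$ is within $e^{-\lambda|R|}$ of a subset sum of $(x_i)_{i\in R}$. Then, every sufficiently large deterministic set $R$ is fine with probability at least $1-e^{-\lambda|R|}$.
\end{proposition}

If $s_i=1$ on a fine set $R$ and $|\Delta-\tau|\leq1$, we can therefore obtain $|\Delta-\tau|\leq2e^{-\lambda|R|}$ by changing signs only in $R$. We call this \emph{tuning} $\Delta$ to $\tau$ with $R$.

\begin{proposition}\label{pr:bal}
Fix $\eta\in(0,1)$ and let $\zeta=\eta^2/13$. W.h.p., every partition with $|\Delta|\leq1$ has the following properties.
\begin{enumerate}
	\item At least $0.24N$ elements are heavy and at least $0.24N$ are light.
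	\item Every set $I$ with $|I|\geq\eta N$ and $|y_I|\leq2$ contains at least $\zeta N$ heavy and $\zeta N$ light elements.
\end{enumerate}
\begin{proof}
If $|y_I|\leq2$ and $\sum_{i\in I}|x_i|\geq M$, then $I$ has at least $(M-2)/2$ elements of each kind. W.h.p., we have $\sum_{i=1}^N|x_i|\geq0.49N$, and at most $\eta N/2$ inputs satisfy $|x_i|\leq\eta/3$. So we can take $M=0.49N$ for the first claim and $M=\eta^2N/6$ for the second.
\end{proof}
\end{proposition}

\section{Finding Poor Locally Optimal Solutions}\label{sec:lower}
In this section, we give a lower bound on $W_k$ for each of three ranges of $k$.

\subsection{Moves of Two Elements}
Fix $\varepsilon\in(0,1/2)$. Let $D=(1-\varepsilon)\ln N/N$, $\tau=(1-2\varepsilon)\ln N/N$ and $R=\{1,\ldots,\lceil\ln^2N\rceil\}$. The construction is as follows.
\begin{enumerate}
	\item Sort $0,|x_1|,\ldots,|x_N|$ and cut the list into clusters at every gap of length at least $D$.
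	\item Make the elements in the cluster of $0$ light.
	\item For each $i\in R$, set $s_i=1$. In the cluster of $|x_i|$, make the smaller elements heavy and the larger ones light.
	\item Make all other elements light. Then, turn them heavy in increasing order until $|\Delta-\tau|\leq1$.
	\item Tune $\Delta$ to $\tau$ with $R$.
\end{enumerate}

\begin{lemma}\label{lem:two}
W.h.p., these steps produce a locally $2$-optimal partition with $\Delta=(1+o(1))\tau$.
\begin{proof}
Let $h=N^{-\varepsilon/2}$ and consider the blocks $[jh,(j+1)h]\subseteq[0,1]$ for integers $j$. Each contains $\lfloor h/D\rfloor$ disjoint open intervals of length $D$. Such an interval contains no $|x_i|$ with probability $(1-D)^N=N^{-1+\varepsilon+o(1)}$. The probability that several disjoint intervals are all occupied is at most the product of the individual probabilities \cite{dr}. So a block has no empty interval with probability at most $\exp(-N^{\varepsilon/2-o(1)})$. Hence, w.h.p.\ all clusters have diameter at most $2h$.

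Since $|R|^2h\to0$, w.h.p.\ the points $0$ and $|x_i|$, $i\in R$, are pairwise more than $2h$ apart. By Markov's inequality, w.h.p.\ only $o(N)$ entries of the list lie within $2h$ of them. Thus, Steps 2 and 3 concern distinct clusters with $o(N)$ elements in total. If run to the end, Step 4 would take $\Delta$ from $-\Omega(N)$ to $\Omega(N)$ in increments of at most $2$, so it succeeds. Also, $R$ is fine w.h.p., so Step 5 gives $\Delta=(1+o(1))\tau<D$.

Whatever the signs in $R$, the heavy elements of each cluster precede its light elements. Let $|F|\leq2$ and $y_F>0$. Either $F$ consists of heavy elements, which lie outside the cluster of $0$, or it consists of a heavy element and a smaller light one, which lie in different clusters. In both cases, $y_F\geq D>\Delta$.
\end{proof}
\end{lemma}

\subsection{Moves of at Most $\ln^2N$ Elements}
A move that consists of light elements is never an improvement. We therefore disable each dangerous move by making all of its elements light. This may create new dangerous moves, and we must show that the process stops early.

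Fix $\rho\in(0,1/10]$. Take disjoint deterministic index sets $R_1,R_2$ of size $\lfloor\rho N\rfloor$, and let $R=R_1\cup R_2$. Fix $\varepsilon\in(0,\rho/100]$ so small that $R_1$ has at most $e^{\lambda\rho N/4}$ subsets of size at most $\varepsilon N$. Put
\begin{align*}
	D=\frac{\varepsilon}{100}\,e^{-9\rho k}\binom{N}{k-1}^{-1}.
\end{align*}
A \emph{signed set} is a pair $(F,\sigma)$ with $1\leq|F|\leq k$ and $\sigma\in\{-1,1\}^F$. It is \emph{short} if $|\sum_{i\in F}\sigma_ix_i|\leq2D$. The construction is as follows.
\begin{enumerate}
	\item Set $B=\emptyset$.
	\item While some short signed set $(F,\sigma)$ has $F\not\subseteq B$ and $\sigma_i=1$ for all $i\in F\setminus(R\cup B)$, set $B\leftarrow B\cup F$.
	\item Make the elements of $B$ light, and set $s_i=1$ for $i\notin B$.
	\item Change signs in $R_2\setminus B$ so that $|\Delta-3D/2|\leq1$.
	\item Tune $\Delta$ to $3D/2$ with $R_1\setminus B$.
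\end{enumerate}

\begin{lemma}\label{lem:repair}
If $3\leq k\leq\ln^2N$, then w.h.p.\ these steps produce a locally $k$-optimal partition with $D\leq\Delta\leq2D$.
\begin{proof}
Let $t=\lfloor\varepsilon N/k\rfloor$ and suppose that Step 2 has at least $t$ iterations. The first $t$ give a family of short signed sets with two properties:
\begin{itemize}
	\item[(a)] in some order $F_1,\ldots,F_t$, each set has an index that is absent from the earlier ones;
	\item[(b)] a sign $-1$ occurs only at indices that lie in $R$ or in at least two of the sets.
\end{itemize}
Consider a deterministic family with property (a). Given all inputs except the one at a new index of $F_r$, the $r$th set is short with probability at most $2D$, and the sums of the earlier sets are determined. So all $t$ sets are short with probability at most $(2D)^t$.

Next, we count the families. Since $2^a\leq4^{a-1}$ for $a\geq2$, the number of sign choices on $F_1,\ldots,F_t$ that obey (b) is at most
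\begin{align*}
	\prod_{r=1}^t4^{|F_r\cap A_r|},\qquad A_r=R\cup F_1\cup\cdots\cup F_{r-1}.
\end{align*}
We have $|A_r|\leq3\rho N$ and $k^2=o(N)$, so
\begin{align*}
	\sum_{|F|\leq k}4^{|F\cap A_r|}&\leq\sum_{j\leq k}\frac{(N+9\rho N)^j}{j!}\\
	&\leq M:=4e^{9\rho k}\frac Nk\binom{N}{k-1}.
\end{align*}
Thus, at most $M^t$ ordered families obey (b). Property (b) does not depend on the order, and the sets are distinct by (a). So there are at most $M^t/t!$ unordered families with both properties. The probability of $t$ iterations is therefore at most
\begin{align*}
	(2eMD/t)^t\leq(16e/100)^t\to0.
\end{align*}
Hence, w.h.p.\ $|B|\leq\varepsilon N$.

W.h.p., we also have $|\sum_ix_i|\leq\varepsilon N$, so $|\Delta|\leq3\varepsilon N$ after Step 3. Moreover, w.h.p.\ the positive inputs in $R_2$ and the negative inputs in $R_2$ each have total absolute value at least $\rho N/5$. Using $R_2\setminus B$, we can thus move $\Delta$ in either direction by $2(\rho/5-\varepsilon)N$ in increments of at most $2$. So Step 4 succeeds.

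By Proposition \ref{pr:lueker} and a union bound, w.h.p.\ every set obtained from $R_1$ by deleting at most $\varepsilon N$ indices is fine. The error after Step 5 is then at most $2e^{-\lambda\rho N/2}<D/2$.

Finally, suppose that $|F|\leq k$ and \eqref{eq:imp} holds. Then, $F$ with the signs of $s$ is short, and these signs equal $1$ outside $R\cup B$. Since Step 2 has ended, $F\subseteq B$. This gives $y_F<0$, a contradiction.
\end{proof}
\end{lemma}

\subsection{Larger Moves}
When $k>\ln^2N$, factors polynomial in $N$ are negligible in \eqref{eq:main}. A second moment argument in the style of \cite{kklo} then suffices.

\begin{lemma}\label{lem:second}
Let $1\leq k\leq N/2$. Suppose that $D\sum_{j\leq k}\binom Nj\to0$ and $M:=2^ND\sqrt{3/(2\pi N)}\to\infty$. Then, w.h.p.\ there are $(1+o(1))M$ locally $k$-optimal partitions with $\Delta\in[D,2D]$.
\begin{proof}
Let $X$ count all partitions with $\Delta\in[D,2D]$. By \eqref{eq:llt}, $\mathbb EX=(1+o(1))M$. Two opposite partitions cannot both be counted. If two partitions differ in $h$ positions, with $0<h<N$, their values of $\Delta$ are $P+Q$ and $P-Q$ for independent $P,Q$ with densities $f_{N-h},f_h$. Their joint density is at most $\frac12\sup f_h\sup f_{N-h}$. This is $(1+o(1))3/(2\pi N)$ when $|h-N/2|\leq N^{2/3}$. It is at most $1/8$ for the other pairs, which form an $o(1/N)$ fraction of all pairs. So $\mathbb EX^2\leq\mathbb EX+(1+o(1))M^2$, and $X=(1+o(1))M$ w.h.p.

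For a given partition and a given $F$ with $|F|\leq k$, we have $\mathbb P(0<y_F<2D)\leq D$. Given the inputs in $F$, the event $\Delta\in[D,2D]$ has probability $O(D/\sqrt N)$. Summing over all partitions and all $F$, the expected number of counted partitions that have an improving move is $o(M)$. Markov's inequality finishes the proof.
\end{proof}
\end{lemma}

\section{Confining the Locally Optimal Solutions}\label{sec:upper}
If a local optimum has $\Delta\geq D$, no sum of at most $k$ of the numbers $y_i$ lies in $(0,D)$. We show that a few of these numbers then determine a set that contains the others and also has few sums in $(0,D)$. We then show that such a set is too small to hold that many random numbers.

All subsets of $\mathbb R$ below are Borel, and $\mu$ is Lebesgue measure. We write $\one_A^{*j}$ for the $j$-fold convolution of the indicator of $A$. For $A'\subseteq A\subseteq[-1,1]$, we have $\one_A^{*j}\leq2^{j-1}$. Replacing one factor at a time gives, for $j\geq2$,
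\begin{align}\label{eq:tele}
	0\leq\one_A^{*j}-\one_{A'}^{*j}\leq j2^{j-2}\mu(A\setminus A').
\end{align}
The \emph{halves} of $A$ are $A\cap[-1,0]$ and $A\cap[0,1]$.

\subsection{Building a Container}
\begin{lemma}\label{lem:cont}
For every integer $\ell\geq1$ and every $\theta\in(0,1)$, there is an integer $q$ with the following property. Let $m\geq1$ and let $V\subset\mathbb R$ be bounded, with $\mu(V)\geq m^{1-\ell}$ if $\ell\geq2$. Let $Y\subset[-1,1]$ be a finite set in which no $\ell$ distinct elements have their sum in $V$. Then, there are $T_1,\ldots,T_q\subseteq Y$ of total size at most $qm$ and a set $C\subseteq[-1,1]$ such that
\begin{align*}
	Y\setminus\bigcup_iT_i\subseteq C,\qquad\int_V\one_C^{*\ell}\leq\theta\mu(V).
\end{align*}
The \emph{container} $C$ depends on $Y$ only through the \emph{fingerprint} $(T_1,\ldots,T_q)$.
\begin{proof}
We use induction on $\ell$. For $\ell=1$, take $C=[-1,1]\setminus V$ and an empty fingerprint. For $\ell\geq2$, let $\beta=\theta/2^{\ell+1}$. Start with $A=[-1,1]$ and all elements of $Y$ unmarked, and run the following rounds.
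\begin{enumerate}
	\item Set $u=\one_A^{*(\ell-1)}$, $H=\{v:u(v)\geq\beta\}$ and $U=\emptyset$.
	\item Let $C$ be the set of all $y\in A$ with
	\begin{align*}
		\mu\big(((V-y)\cap H)\setminus U\big)<\beta\mu(V).
	\end{align*}
	If $C$ contains all unmarked elements, output $C$ and stop.
	\item Mark an unmarked $y\in Y\setminus C$ and add $(V-y)\cap H$ to $U$. If $\mu(U)<\beta m^{2-\ell}$, return to Step 2.
	\item Apply the induction hypothesis to the unmarked elements, with $(\ell-1,\beta/2,m/\beta,U)$ in place of $(\ell,\theta,m,V)$. Mark the resulting fingerprint and intersect $A$ with the resulting container. Begin a new round at Step 1.
\end{enumerate}

Step 4 is legitimate. Indeed, if $\ell-1$ distinct unmarked elements had their sum in $U$, adding a suitable marked element would give a sum in $V$. Also, $\mu(U)\geq\beta m^{2-\ell}\geq(m/\beta)^{2-\ell}$ when $\ell\geq3$.

The unmarked elements always lie in $A$. So each execution of Step 3 increases $\mu(U)$ by at least $\beta m^{1-\ell}$, and there are at most $2m$ executions in a round.

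Each completed round decreases $\mu(A)$ by at least $\beta/(\ell2^\ell)$. For $\ell=2$, this holds because the round removes $U\subseteq H=A$, and $\mu(U)\geq\beta$. For $\ell\geq3$, the average of $\one_A^{*(\ell-1)}$ over $U$ falls from at least $\beta$ to at most $\beta/2$, and we apply \eqref{eq:tele}. Thus, the number of rounds is bounded in terms of $\ell$ and $\theta$, and $O(m)$ elements are marked in total.

When we stop, $C\subseteq A$ and $\mu(U)\leq\beta$. We have
\begin{align*}
	\int_V\one_C^{*\ell}\leq\int_C\int_{V-y}u(v)\,dv\,dy.
\end{align*}
The points $v\notin H$ contribute at most $2\beta\mu(V)$. Since $u\leq2^{\ell-2}$, the points $v\in H\setminus U$ contribute at most $2^{\ell-1}\beta\mu(V)$ by the definition of $C$. The points $v\in U$ contribute at most $2^{\ell-2}\mu(U)\mu(V)$. The total is at most $\theta\mu(V)$.

The fingerprint lists, for each round, the unordered set marked in Step 3 and then the fingerprint from Step 4. We pad it with empty sets to a fixed length. Given $A$, the first of these sets determines $U$, and the round is the last one exactly when $\mu(U)<\beta m^{2-\ell}$. So we can recover the successive sets $A$, and finally $C$, from the fingerprint.
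\end{proof}
\end{lemma}

We will apply the lemma to numbers $y_i$ with $m=\varepsilon N/q$ for a small $\varepsilon$. A fingerprint is then described by at most $\varepsilon N$ indices, their signs $s_i$, and their membership in the sets $T_1,\ldots,T_q$. The number of such \emph{descriptions} is at most
\begin{align}\label{eq:count}
	(2^{q+1}e/\varepsilon)^{\varepsilon N}.
\end{align}

\subsection{Sums in Large Containers}
The next lemma is where $k\geq3$ is needed. Its first step is a continuous form of the classical count of cyclic triangles in a tournament \cite{kb}. Its second step passes from the sum $0$ to all nearby sums, which matters because \eqref{eq:imp} is one-sided.

\begin{lemma}\label{lem:tour}
For every $k\geq3$, there are $\delta,\theta\in(0,1)$ with the following property. If $C\subseteq[-1,1]$ satisfies $\mu(C\cup-C)\geq2-\delta$ and both of its halves have measure at least $1/5$, then $\one_C^{*k}\geq2\theta$ on $[-\delta,\delta]$.
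\begin{proof}
Form a set $A$ by choosing exactly one of $\pm x$ for each $x\in(0,1]$. Choose a point of $C$ whenever possible, and split the $x$ with two such choices evenly in measure. Then, $\mu(A\setminus C)\leq\delta$ and both halves of $A$ have measure at least $1/10$. Let $r=\one_A^{*3}$.

We first bound $r(0)$. Almost everywhere, $2\cdot\one_A=u+f$, where $u=\one_{[-1,1]}$ is even and $f=\one_A-\one_{-A}$ is odd. Let $\Omega=\{(v,w)\in[0,1]^2:v+w>1\}$, which has area $1/2$. The odd terms of $(u+f)^{*3}$ vanish at $0$. Since $\int f=0$, we obtain
\begin{align*}
	8r(0)&=u^{*3}(0)+3(u*f*f)(0)\\
	&=3-6\iint_\Omega f(v)f(w)\,dv\,dw\\
	&=12\operatorname{area}\{(v,w)\in\Omega:f(v)\neq f(w)\}.
\end{align*}
One of the values $\pm1$ is taken by $f$ on measure at least $1/40$ in $[19/20,1]$. The other is taken on measure at least $1/20$ in $(1/20,1]$. Counting both orders, the area is at least $1/400$. So $r(0)\geq1/300$.

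Now, let $b=10^{-5}$ and $|\tau|\leq b/10$. The function
\begin{align*}
	p(d)=\mu(A\triangle(A+d))=2\mu((A+d)\setminus A)
\end{align*}
is even and subadditive. Apart from a set of measure at most $|d|$, the set $(A+d)\setminus A$ lies in $-A$. Also, $\mu((A+d)\cap-A)=\one_A^{*2}(-d)$. Therefore,
\begin{align*}
	p(y-\tau)\leq2\cdot\one_A^{*2}(\tau-y)+2|y-\tau|.
\end{align*}
The set $A\cap[-b,b]$ has measure $b$. The average of $p(y-\tau)$ over it is thus at most $\alpha:=2r(\tau)/b+2.2b$. By Markov's inequality, $p(y-\tau)\leq5\alpha$ on a subset $P$ of measure at least $0.8b$.

The sets $P$, $P+\tau/2$ and $P+\tau$ lie in an interval of length $2.1b$, so two of them meet. Hence, $\tau/2$ or $\tau$ is a difference of two points of $P$. Subadditivity gives $p(\tau)\leq20\alpha$. Since $\one_A^{*2}\leq1$, it follows that
\begin{align*}
	1/300\leq r(0)\leq r(\tau)+p(\tau)\leq(1+40/b)r(\tau)+44b.
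\end{align*}
So $r\geq c_0$ on $[-b/10,b/10]$ for an absolute constant $c_0>0$.

Let $a=b/(20k)$. Restricting $k-3$ of the variables to $A\cap[-a,a]$ gives $\one_A^{*k}\geq c_0a^{k-3}$ on $[-b/20,b/20]$. For small enough $\delta$, the claim follows from \eqref{eq:tele} with $A'=A\cap C$.
\end{proof}
\end{lemma}

For long sums, much smaller sets suffice. This is a uniform version of the local limit theorem, with the usual Fourier proof.

\begin{lemma}\label{lem:clt}
For every $\delta\in(0,1)$, there are $\ell\geq10$ and $\theta\in(0,1)$ with the following property. If both halves of $C\subseteq[-1,1]$ have measure at least $\delta$, then $\one_C^{*\ell}\geq2\theta$ on $[-3,3]$.
\begin{proof}
Mix the uniform densities on the two halves to obtain a density $g\leq\one_C/\delta$ of mean zero. Its variance $\sigma^2$ lies in $[\delta^2/12,1]$. Its characteristic function $\varphi$ satisfies $\int|\varphi|^2\leq2\pi/\delta$.

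For $t\neq0$, let $a=\delta\min(|t|,1)/10$. For any phase $\psi$, the points $x\in[-1,1]$ with $tx-\psi$ within $a$ of $2\pi\mathbb Z$ have measure at most $(2a/|t|)(|t|/\pi+2)\leq\delta/2$. They carry at most half of the mass of $g$. So, for some $c=c(\delta)>0$,
\begin{align*}
	|\varphi(t)|\leq(1+\cos a)/2\leq e^{-c\min(t^2,1)}.
\end{align*}

In the inversion formula for $\sqrt\ell\,g^{*\ell}(\tau)$, the range $|t|>1$ contributes at most $\sqrt\ell\,e^{-c(\ell-2)}/\delta$. In the remaining range, put $t=v/\sqrt\ell$. The function $\varphi(t)^\ell e^{-it\tau}$ is then bounded by $e^{-cv^2}$. For each $v$, it tends to $e^{-\sigma^2v^2/2}$ as $\ell\to\infty$, uniformly in $g$ and $|\tau|\leq3$. Hence, $\sqrt\ell\,g^{*\ell}(\tau)\to1/(\sigma\sqrt{2\pi})$ uniformly. Fix a large $\ell$ and use $\one_C^{*\ell}\geq\delta^\ell g^{*\ell}$.
\end{proof}
\end{lemma}

\subsection{Enlarging the Forbidden Set}
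When $k$ is large, we reserve $\ell$ elements of a move for Lemma \ref{lem:cont} and absorb the others into $V$. Given $D>0$, a partition and an index set $Z$, define
\begin{align*}
	V_i(Z)=\bigcup_{J\subseteq Z,\ |J|=i}\big((0,D)-y_J\big).
\end{align*}
We need many of these intervals to lie near $0$, and we need them to overlap little.

\begin{lemma}\label{lem:loc}
If $|y_Z|\leq1$ and $1\leq j\leq|Z|$, then at least a $1/(32j^2)$ fraction of the $j$-subsets $J\subseteq Z$ satisfy $|y_J|\leq2$.
\begin{proof}
Let $J$ be a uniform $j$-subset and $S(J)=y_J-\mathbb Ey_J$. Since $|\mathbb Ey_J|\leq1$, it suffices to bound $p=\mathbb P(|S|\leq1)$ from below. We may assume $p<1/2$ and, after negating all $y_i$ if necessary, $\mathbb P(S>1)\geq1/4$. As $\mathbb ES=0$ and $|S|\leq2j$, we then have $\mathbb P(S<0)\geq1/(8j)$.

Take independent uniform subsets $J_0$ and $J_j$. Join them by a sequence $J_0,\ldots,J_j$, where each step replaces a uniform element of $J_i\setminus J_j$ by a uniform element of $J_j\setminus J_i$, if there is one. By symmetry, every $J_i$ is uniform. With probability at least $1/(32j)$, we have $S(J_0)>1$ and $S(J_j)<0$. Each step changes $S$ by at most $2$, so in that case $|S(J_i)|\leq1$ for some $i\geq1$. Thus, $jp\geq1/(32j)$.
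\end{proof}
\end{lemma}

The next proof follows the measure of a union of intervals as elements are added, an idea from \cite{lueker}. Here, we track each cardinality separately and treat all partitions at once.

\begin{lemma}\label{lem:grow}
Fix $\eta\in(0,1/10]$ and let $n=\lfloor(1-\eta)N\rfloor$. Let $1\leq j\leq n/2$ and $D\binom nj\leq N^{-6}$. W.h.p., every partition with $|\Delta|\leq1$ has an index set $Z$ with $|Z|=n$, $|y_Z|\leq1$ and
\begin{align*}
	\mu\big(V_j(Z)\cap[-3,3]\big)\geq\frac{D}{64j^2}\binom nj.
\end{align*}
\begin{proof}
Let $|Z|\leq n$. Call a real number $y$ \emph{bad} for $Z$ if, for some $1\leq i\leq j$,
\begin{align*}
	\mu\big(V_i(Z)\cap(V_{i-1}(Z)-y)\big)>N^{-4}\mu(V_{i-1}(Z)).
\end{align*}
The integral of the left side over $y$ is $\mu(V_i(Z))\mu(V_{i-1}(Z))$. Also, $\mu(V_i(Z))\leq D\binom nj\leq N^{-6}$. So the bad numbers have measure at most $jN^{-2}\leq1/N$.

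The bad numbers depend only on the signed inputs in $Z$. There are at most $3^N$ choices of $Z$ and its signs. Let $\zeta=\eta^2/13$. For each choice, the probability that at least $\zeta N$ indices $h\notin Z$ have $x_h$ or $-x_h$ bad is at most $2^NN^{-\zeta N}$. So w.h.p.\ this happens for no choice. Assume this and the conclusion of Proposition \ref{pr:bal}.

Given a partition, we grow $Z$ from the empty set while keeping $|y_Z|\leq1$. The complement of $Z$ has at least $\eta N$ elements, and its sum lies in $[-2,2]$. So it has at least $\zeta N$ heavy and $\zeta N$ light elements. We can therefore add an index $h$ such that $y_h$ is not bad and $y_hy_Z\leq0$. This preserves $|y_Z|\leq1$. We have
\begin{align*}
	V_i(Z\cup\{h\})=V_i(Z)\cup(V_{i-1}(Z)-y_h),
\end{align*}
so $\mu(V_i)$ increases by at least $(1-N^{-4})\mu(V_{i-1}(Z))$. Induction and Pascal's rule give, for $0\leq i\leq j$,
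\begin{align*}
	\mu(V_i(Z))\geq(1-N^{-4})^iD\binom{|Z|}{i}.
\end{align*}

Stop when $|Z|=n$. By Lemma \ref{lem:loc}, the part of $V_j(Z)$ outside $[-3,3]$ has measure at most $(1-1/(32j^2))D\binom nj$. Since $jN^{-4}\leq1/(64j^2)$, the claim follows.
\end{proof}
\end{lemma}

\section{Analyses of the Worst and the Typical Solutions}\label{sec:analyses}
We now combine the preceding results to determine, for independent uniform inputs,
\begin{enumerate}
	\item the worst difference for $k=2$;
	\item the worst difference for $3\leq k\leq N/2$;
	\item the typical difference for fixed $k\geq2$.
\end{enumerate}

\begin{theorem}\label{thm:two}
W.h.p., $W_2=(1+o(1))\ln N/N$.
\begin{proof}
The lower bound is Lemma \ref{lem:two}, as $\varepsilon$ is arbitrary. For the upper bound, each of the $N$ gaps in the sorted list of $0,|x_1|,\ldots,|x_N|$ exceeds $D=(1+\varepsilon)\ln N/N$ with probability $(1-D)^N\leq N^{-1-\varepsilon}$. So w.h.p.\ none does. If $\Delta>D$, take the smallest heavy element. Its predecessor in the list is either $0$ or a light element. Move it alone in the first case, and swap the two in the second. This move satisfies \eqref{eq:imp}.
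\end{proof}
\end{theorem}

We turn to the main result.

\begin{theorem}\label{thm:main}
For every $\xi>0$, there is a constant $K$ such that, for every sequence $k=k(N)$ with $3\leq k\leq N/2$, w.h.p.
\begin{align*}
	K^{-1}e^{-\xi k}\leq\binom{N}{k-1}W_k\leq Ke^{\xi k}.
\end{align*}
\begin{proof}
\emph{Lower bound.} For $k\leq\ln^2N$, use Lemma \ref{lem:repair} with $9\rho\leq\xi$. For $k>\ln^2N$, let $D=N^{-2}\binom Nk^{-1}$. If $D\geq N2^{-N}$, Lemma \ref{lem:second} gives $W_k\geq D$ w.h.p. Otherwise, note that the expected number of partitions with $|\Delta|\leq2^{-N}$ is $O(N^{-1/2})$ by \eqref{eq:llt}. So w.h.p.\ $W_k\geq2^{-N}\geq D/N$. In both cases, $\binom{N}{k-1}W_k\geq N^{-4}\geq e^{-\xi k}$.

\emph{Upper bound for fixed $k$.} Take $\delta,\theta$ from Lemma \ref{lem:tour}, and take $q$ from Lemma \ref{lem:cont} with $\ell=k$. Let $\varepsilon\leq0.01$ be a small constant, $m=\varepsilon N/q$ and $D=m^{1-k}$. Assume the conclusion of Proposition \ref{pr:bal}, and suppose that some locally $k$-optimal partition has $\Delta\geq D$.

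By \eqref{eq:imp}, Lemma \ref{lem:cont} applies to $Y=\{y_1,\ldots,y_N\}$ and $V=(0,D)\subseteq[-\delta,\delta]$. Its container $C$ violates the conclusion of Lemma \ref{lem:tour}, and so it violates one of the hypotheses. Hence, one of the following events occurs for the inputs outside the fingerprint.
\begin{itemize}
	\item We have $\mu(C\cup-C)<2-\delta$, and all of these inputs lie in $C\cup-C$.
	\item Some half $C'$ of $C$ has measure less than $1/5$, and at least $0.23N$ of these inputs lie in $C'\cup-C'$.
\end{itemize}

Fix a description and condition on the inputs that it names. Then, $C$ is determined, and the other inputs remain independent and uniform. The first event has probability at most $(1-\delta/2)^{N/2}$. By Hoeffding's inequality, the second has probability at most $2\exp(-2(0.03)^2N)$. Neither bound depends on $\varepsilon$. For small enough $\varepsilon$, their sum times \eqref{eq:count} tends to zero. Thus, w.h.p.
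\begin{align*}
	W_k\leq(q/\varepsilon)^{k-1}N^{1-k}.
\end{align*}

\emph{Upper bound for all $k$.} We choose constants in the following order. Let $\eta=\min(\xi/4,1/10)$ and $\zeta=\eta^2/13$, and define $\delta$ by $\delta^{\zeta/2}=1/20$. Take $\ell,\theta$ from Lemma \ref{lem:clt} and $q$ from Lemma \ref{lem:cont}. Take $\varepsilon\leq\zeta/2$ so small that \eqref{eq:count} is at most $2^N$. All of these depend only on $\xi$.

The finitely many values $k\leq\ell$ were treated above. For $k>\ell$, put $m=\varepsilon N/q$, $n=\lfloor(1-\eta)N\rfloor$ and
\begin{align*}
	j=\min(k-\ell,\lfloor n/2\rfloor),\qquad D=64j^2m^{1-\ell}\binom nj^{-1}.
\end{align*}
Since $\ell\geq10$, we have $D\binom nj\leq N^{-6}$. Assume the conclusions of Proposition \ref{pr:bal} and Lemma \ref{lem:grow}, and suppose that some locally $k$-optimal partition has $\Delta\geq D$.

Lemma \ref{lem:grow} gives a set $Z$ for which $V=V_j(Z)\cap[-3,3]$ has measure at least $m^{1-\ell}$. No $\ell$ distinct elements of $Y=\{y_i:i\notin Z\}$ have their sum in $V$. Otherwise, together with some $j$ elements of $Z$, they would form an improving move of size $j+\ell\leq k$. So Lemma \ref{lem:cont} gives a container $C$ for $Y$.

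By Lemma \ref{lem:clt}, some half $C'$ of $C$ has measure less than $\delta$. On the other hand, $Y$ has at least $\zeta N$ elements of each sign by Proposition \ref{pr:bal}. Hence, at least $\zeta N/2$ inputs outside $Z$ and outside the fingerprint lie in $C'\cup-C'$.

There are at most $3^N\cdot2^N$ choices for $Z$, its signs and the description. Fix one and condition on the inputs that it names. Then, $V$ and $C$ are determined. The event just derived has probability at most $2\cdot2^N\delta^{\zeta N/2}=2\cdot10^{-N}$. A union bound gives $W_k\leq D$ w.h.p.

It remains to estimate $D$. We claim that
\begin{align}\label{eq:binom}
	\binom{N}{k-1}\leq N^{\ell-1}e^{3\eta k}\binom nj.
\end{align}
If $j=k-\ell$, this follows from $\binom{N}{k-1}\leq N^{\ell-1}\binom Nj$ and
\begin{align*}
	\binom Nj\Big/\binom nj\leq\Big(1+\frac{2(N-n)}{n}\Big)^j\leq e^{3\eta k}.
\end{align*}
Otherwise, $j=\lfloor n/2\rfloor$ and $k\geq N/3$, and \eqref{eq:binom} follows from $2^N\leq2^{N-n}(n+1)\binom nj$. Consequently,
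\begin{align*}
	D\binom{N}{k-1}\leq64k^2(q/\varepsilon)^{\ell-1}e^{3\eta k}\leq Ke^{\xi k}
\end{align*}
for a constant $K$ that depends only on $\xi$.
\end{proof}
\end{theorem}

Since $\xi$ is arbitrary, Stirling's formula gives the following.

\begin{corollary}
Each of the following holds w.h.p.
\begin{enumerate}
	\item For fixed $k\geq3$, we have $W_k=\Theta(N^{1-k})$.
	\item For fixed $a>0$ and $k=\lfloor a\ln N\rfloor$, we have $W_k=N^{-(a+o(1))\ln N}$.
	\item For fixed $\kappa\in(0,1/2]$ and $k=\lfloor\kappa N\rfloor$, we have $W_k=2^{-(H_2(\kappa)+o(1))N}$, where $H_2$ is the binary entropy.
\end{enumerate}
\end{corollary}

We end by showing that the worst local optima are far from typical.

\begin{theorem}\label{thm:typ}
Fix $k\geq2$ and let $\omega=\omega(N)\to\infty$. W.h.p., all but an $o(1)$ fraction of the locally $k$-optimal partitions satisfy $N^{-k}/\omega\leq|\Delta|\leq\omega N^{-k}$.
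\begin{proof}
We may assume $\omega\leq N$. Let $Q=2^NN^{-k-1/2}$. By Lemma \ref{lem:second} with $D=\omega^{-1/4}N^{-k}$, w.h.p.\ there are $\Omega(\omega^{-1/4}Q)$ local optima. By \eqref{eq:llt}, the expected number of partitions with $|\Delta|<N^{-k}/\omega$ is $O(Q/\omega)$. By Theorems \ref{thm:two} and \ref{thm:main}, w.h.p.\ no local optimum has $|\Delta|>N^{2-k}$.

Now, fix a partition and let $D=\nu N^{-k}$ with $1\leq\nu\leq N^2$. Take three disjoint blocks of $\lfloor N/6\rfloor$ indices. In one block, let $X$ count the $k$-sets $F$ with $y_F\in(0,D)$. Then, $\mathbb EX=\Theta(\nu)$. Disjoint sets are counted independently, and two distinct overlapping sets are both counted with probability at most $D^2$. So the variance of $X$ is $O(\nu+\nu^2/N)$. Chebyshev's inequality gives
\begin{align*}
	\mathbb P(X=0)=O(1/\nu+1/N)=O(\nu^{-1/2}).
\end{align*}

A local optimum with $\Delta\in[D,2D]$ has $X=0$ in all three blocks. Given the blocks, $\Delta\in[D,2D]$ has probability $O(D/\sqrt N)$. So the expected number of such local optima is $O(\nu^{-3/2}\cdot\nu Q)$. Summing over $\nu=\omega,2\omega,4\omega,\ldots$ and over both signs of $\Delta$ gives $O(\omega^{-1/2}Q)$. Markov's inequality completes the proof.
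\end{proof}
\end{theorem}

\section{Conclusion}\label{sec:disc}
On uniformly random inputs, local $2$-optimality guarantees a difference of $(1+o(1))\ln N/N$ and nothing smaller. For $3\leq k\leq N/2$, local $k$-optimality guarantees $1/\binom{N}{k-1}$, up to a factor subexponential in $k$. In particular, no constant $k$ guarantees the quality of the differencing method.

These bounds concern the worst local optimum, chosen with knowledge of the inputs. They do not say that a search from a random start ends there. We have not determined whether $N^{k-1}W_k$ converges for fixed $k\geq3$, and we have not treated other input distributions.

\end{document}
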